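# Gluing Steiner Cores

Claude

*Autonomous unpublished manuscript*

## Abstract

Könemann and Pritchard proved that three lower bounds for the Steiner tree problem coincide: (1) a subtour LP, (2) a partition LP, and (3) the maximum cost of a gainless tree. We add two entries to this list. The first, valid in every graph, is (4) an LP whose variables are edges and trees of Steiner nodes, instead of sets of terminals. The second is (5) the bidirected cut relaxation, provided that the graph has no *rigid claw*. This class strictly contains the union of the Steiner-claw-free graphs and the series-parallel graphs, where equality was known. For 2-connected graphs with no $K_{3,3}$ minor whose Steiner nodes induce a forest, our condition is also necessary for equality under all costs. Finally, we show that the Könemann–Pritchard conjecture on preprocessed graphs fails once full components with six terminals are allowed.

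## 1 Introduction

An instance of the Steiner tree problem consists of a connected graph $G=(V,E)$, nonnegative edge costs $c$, and a set $R\subseteq V$ of terminals. The other vertices are *Steiner nodes*. We seek a cheapest tree containing $R$. A *full component* is a tree in $G$ whose leaves are terminals and whose other vertices are Steiner nodes. For $K\subseteq R$, let $opt(K)$ be a cheapest full component with leaf set $K$, if there is one, and let $C_K$ be its cost.

The *hypergraphic* relaxations have one variable for each such $K$. Könemann and Pritchard [8] showed that the subtour and partition versions have the same value, and that this value is the maximum gainless tree cost of Karpinski and Zelikovsky [7]. We call it HYP. The *bidirected cut relaxation* replaces each edge by two opposite arcs of the same cost. It asks for the cheapest arc capacities that support a unit flow from a root terminal to each other terminal. Its value, BCR, can be computed in polynomial time, whereas computing HYP is strongly NP-hard [6]. We study when BCR belongs on the list of [8].

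Our starting point is that the terminals of a full component need not be recorded. It is enough to record the tree formed by its Steiner nodes, which we call its *core*.

**Theorem 1.1.** *In every instance, the core LP $(\mathscr C)$ of Section 2 has value* HYP.

A *claw* consists of distinct Steiner nodes $s,w_1,w_2,w_3$ and three terminal-free paths, from $s$ to each $w_i$, that pairwise meet only at $s$. The claw is *rigid* if deleting at most two vertices from $G$ never leaves two of $s,w_1,w_2,w_3$ in different components. Our main result is the following.

**Theorem 1.2.** *If $G$ has no rigid claw, then* $\mathrm{BCR}=\mathrm{HYP}$ *for all nonnegative costs.*

In these graphs, therefore, HYP can be computed exactly in polynomial time. The bound $\ln 4$ on its integrality gap [6] also carries over to the bidirected cut relaxation. For the following class, which includes its planar members, the hypothesis is exactly the right one.

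**Theorem 1.3.** *Let $G$ be 2-connected with no $K_{3,3}$ minor, and let $G-R$ be a forest. Then* $\mathrm{BCR}=\mathrm{HYP}$ *for all positive costs if and only if $G$ has no rigid claw.*

Section 2 proves Theorem 1.1. Section 3 develops the gluing technique and proves Theorem 1.2. Section 4 proves Theorem 1.3 and disproves Conjecture 5.3 of [8]. Section 5 describes what remains open.

### 1.1 Linear Relaxations

The subtour LP is due to Warme [12]. Polzin and Vahdati Daneshmand [10] proved that $\mathrm{BCR}\le\mathrm{HYP}$ in every instance. Following the work of Byrka, Grandoni and Traub [1], Paschmanns and Traub [9] proved that $\mathrm{HYP}\le\frac{12}{7}\mathrm{BCR}$. Vicari [11] gave instances in which the ratio tends to $6/5$.

Equality was known for two main families. In series-parallel graphs BCR equals the integer optimum, by a theorem of Goemans [4]. Chakrabarty, Könemann and Pritchard [2] proved equality when no two Steiner nodes are adjacent, and Goemans, Olver, Rothvoss and Zenklusen [6] made this constructive. The closest earlier result is its extension by Feldmann, Könemann, Olver and Sanità [3] to *Steiner-claw-free* graphs, in which each Steiner node has at most two Steiner neighbours. They also showed that deciding equality for given costs is NP-hard.

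Theorem 1.2 covers both families. A Steiner-claw-free graph has no claw at all. In a series-parallel graph, the four nodes of a rigid claw would have to share a bag of a tree decomposition of width two, which is impossible.

For an example outside both families, take Steiner nodes $u,v$ and $m\ge2$ copies of the following gadget. It has two Steiner nodes $w,w'$ adjacent to $u$, and three terminals with neighbourhoods $\{w,v\}$, $\{w',v\}$ and $\{w,w',v\}$. The graph has a $K_4$ minor and $u$ has $2m$ Steiner neighbours, but $\{u,v\}$ separates two nodes of every claw.

The extraction step in Section 2 adapts the tight-set arguments of [3, 6]. The use of vertex variables to compose solutions along small separators goes back to the series-parallel case [4]. In our setting the pieces are not integral, and the new ingredient is a rule for coupling their fractional solutions.

## 2 Cores versus Full Components

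Let $\mathscr K$ be the family of leaf sets of full components, and let $\rho(X)=\max\{0,|X|-1\}$. Then HYP is the value of

$$\min\Big\{\sum_{K\in\mathscr K}C_Kz_K:\ z\ge0,\ \ \sum_Kz_K\rho(K)=\rho(R),\ \ \sum_Kz_K\rho(K\cap S)\le\rho(S)\ \ \forall S\subseteq R\Big\}.\tag{$\mathscr S$}$$

An edge is a *Steiner edge* if both of its ends are Steiner nodes. Let $F$ be the set of all other edges, and $F(S)$ the set of those with both ends in $S$. A *core* is either a single terminal or a tree in $G-R$, possibly with just one vertex. Cores of the second kind are *Steiner cores*. For weights $\lambda$ on cores, let $\lambda[S]$ be the total weight of the cores that meet $S$. For $x\in\mathbf R^F$, put

$$D(S):=\lambda[S]-x(F(S)).$$

The core LP is

$$\begin{aligned}\text{minimize}\quad&\sum_Uc(U)\lambda_U+\sum_{e\in F}c_ex_e&&(\mathscr C)\\ &\lambda,x\ge0,\qquad \lambda_{\{r\}}=1\quad\forall r\in R\\ &D(V)=1\\ &D(S)\ge1\qquad\forall S\subseteq V\text{ with }S\cap R\ne\emptyset.\end{aligned}$$

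The program does not say which edges of $F$ are attached to which core. We show that a suitable assignment always exists.

*Proof of Theorem 1.1.* Let $z$ be feasible for $(\mathscr S)$. For each $K$, add weight $z_K$ to the Steiner core of $opt(K)$, if it has one, and to each of its edges in $F$. This lowers $D(S)$ by at most $z_K\rho(K\cap S)$, with equality for $S=V$. Hence we obtain a feasible point of $(\mathscr C)$ with the same cost.

For the converse, enlarge $(\mathscr C)$ by variables $z_K\ge0$ of cost $C_K$, and for this proof let

$$D(S)=\lambda[S]-x(F(S))-\sum_Kz_K\rho(K\cap S).$$

Among the feasible points of cost at most the value of $(\mathscr C)$, choose one that minimizes the total weight of Steiner cores. Suppose that $\lambda_U>0$ for a Steiner core $U$.

Call $S$ *tight* if it meets $R$ and $D(S)=1$. Each core, edge and set $K$ contributes a submodular term to $D$. So if tight sets $S,T$ share a terminal, then $S\cap T$ and $S\cup T$ are tight, and each term satisfies the submodular inequality with equality. This has two consequences:

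(a) if $U$ meets both $S$ and $T$, then it meets $S\cap T$;

(b) no edge $e\in F$ with $x_e>0$ joins $S\setminus T$ to $T\setminus S$.

Let $S_1,\dots,S_k$ be the minimal tight sets that meet $U$. We have $k\ge1$ because $V$ is tight, and by (a) no two of these sets share a terminal. Each $S_j$ contains an edge $e_j=v_jr_j$ with $v_j\in U$, $r_j\in R$ and $x_{e_j}>0$, since otherwise $D(S_j\setminus U)\le1-\lambda_U$. Put $K=\{r_1,\dots,r_k\}$.

Decrease $\lambda_U$ and each $x_{e_j}$ by $\varepsilon$. If $k\ge2$, also increase $z_K$ by $\varepsilon$. In that case $U+e_1+\dots+e_k$ contains a full component on $K$, so the cost does not increase. We check that $D(S)$ is unchanged for every tight $S$.

- Suppose $S$ meets $U$. Then $S$ contains some $S_j$. By (a) and minimality, it contains $S_j$ whenever it contains $r_j$. So it contains exactly $|K\cap S|\ge1$ of the edges $e_j$, and the change is $\varepsilon(-1+|K\cap S|-\rho(K\cap S))=0$.
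- Suppose $S$ misses $U$. It suffices to show that $|K\cap S|\le1$. If $r_i,r_j\in S$ with $i\ne j$, then $S\cup S_i$ is tight, meets $U$ and contains $r_j$. It therefore contains $v_j$. Now $e_j$ joins $S_i\setminus S$ to $S\setminus S_i$, contrary to (b).

For small $\varepsilon>0$ the new point is feasible, which contradicts our choice. So all Steiner cores have weight zero. The constraint for $\{r,v\}$ then forces $x_e=0$ on each edge between a terminal $r$ and a Steiner node $v$. Move the value of each remaining edge $rr'$ to $z_{\{r,r'\}}$. The resulting $z$ is feasible for $(\mathscr S)$ and costs no more. □

## 3 Gluing Cores

By Theorem 1.1, it is enough to decompose the Steiner edges of a bidirected solution into cores. We do this directly for paths and cycles, and then glue decompositions along separators of size at most two. Throughout this section graphs are connected, have at least one terminal, and may have parallel edges.

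### 3.1 Definitions for Lifts

For $x\in\mathbf R^E$ and $y\in\mathbf R^V$, let $d(S):=y(S)-x(E(S))$, where $E(S)$ is the set of edges inside $S$. Let $B(G)$ consist of all $(x,y)\ge0$ such that

$$y_r=1\ \ (r\in R),\qquad d(V)=1,\qquad d(S)\ge y_v\ \ (v\in S\subseteq V).$$

These constraints imply $y\le1$.

**Fact 3.1** (Goemans and Myung [5]). *For $c\ge0$, we have* $\mathrm{BCR}=\min\{c\cdot x:(x,y)\in B(G)\}$.

The *load* of a vertex or edge is the total weight of the cores containing it. A vertex is *anchored* if it is a terminal or is adjacent to one.

**Definition 3.2.** A *lift* of $(x,y)\in B(G)$ is a weighting $\lambda$ of the cores such that:

- $(\lambda,x|_F)$ is feasible for $(\mathscr C)$;
- each anchored vertex $v$ has load $y_v$;
- each Steiner edge $e$ has load at most $x_e$, with equality if both its ends are anchored.

**Theorem 3.3.** *If $G$ has no rigid claw, then every point of $B(G)$ has a lift.*

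*Proof of Theorem 1.2.* A lift of $(x,y)$ costs at most $c\cdot x$ in $(\mathscr C)$. So Fact 3.1 and Theorems 1.1 and 3.3 give $\mathrm{HYP}\le\mathrm{BCR}$. The reverse inequality is from [10]. □

When constructing a lift we may assume $y>0$. Indeed, an edge at a vertex with $y_v=0$ has value zero, so such vertices can be deleted. This creates no rigid claw. The graph stays connected, because a component with a terminal has $d\ge1$, every other component has $d>0$, and $d(V)=1$.

### 3.2 Warmup: Paths and Cycles

The base of our induction gives a short proof of the equality in [3].

**Lemma 3.4.** *If $G$ is Steiner-claw-free, then every point of $B(G)$ has a lift.*

*Proof.* Merge parallel Steiner edges and add their values. The cores using a merged edge can afterwards be divided proportionally among the original edges.

Each component $Q$ of $G-R$ is now a path or cycle $v_1,\dots,v_n$. Write $y_i$ for the value of $v_i$ and $x_i$ for the value of $v_iv_{i+1}$, with $x_n=0$ for a path. Extend the indices periodically to $\mathbf Z$. Define intervals $J_i=[a_i,b_i)$ by

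$$a_1=0,\qquad b_i=a_i+y_i,\qquad a_{i+1}=b_i-x_i.$$

Both endpoint sequences are nondecreasing, because $x_i\le\min\{y_i,y_{i+1}\}$. Moreover $J_{i+n}=J_i+L$, where $L=d(Q)\ge y_i$. So for each real $\theta$, the indices with $\theta\in J_i$ are consecutive and number at most $n$. They describe a path $U_\theta$ in $Q$.

Give each path $U$ the measure of $\{\theta\in[0,L):U_\theta=U\}$ as its weight. Then $v_i$ has load $y_i$, and $v_iv_{i+1}$ has load $|J_i\cap J_{i+1}|=x_i$. Since each core has one more vertex than it has edges, $D(V)=d(V)=1$.

We claim that each $A\subseteq Q$ has a superset $A'\subseteq Q$ with $d(A')\le\lambda[A]$. The number $\lambda[A]$ is the measure, per period, of $X=\bigcup_{v_i\in A}J_i$. If $X=\mathbf R$, take $A'=Q$. Otherwise each component of $X$ is an interval $[a_i,b_k)$ with $i\le k<i+n$, where $i$ and $k$ are the first and last indices contributing to it. Its length is

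$$(y_i+\dots+y_k)-(x_i+\dots+x_{k-1}).$$

The paths $v_i,\dots,v_k$ arising in one period are disjoint and cover $A$. Their union serves as $A'$.

Given $S$ meeting $R$, enlarge its intersection with each $Q$ in this way to obtain $S'$. Since $F(S)\subseteq F(S')$, we get $D(S)\ge d(S')\ge1$. □

### 3.3 Separations

A *separation* is a pair of subgraphs $G_1,G_2$ that cover the vertices and partition the edges of $G$, such that both $V_1\setminus V_2$ and $V_2\setminus V_1$ contain a Steiner node. Its *order* is $|V_1\cap V_2|$. We always write $\{i,j\}=\{1,2\}$ and $S_i=S\cap V_i$. We let $d_i$ be the function $d$ computed in $G_i$.

Fix $(x,y)\in B(G)$ and a separation with $V_1\cap V_2=\{u,v\}$, in which both sides contain a $u$–$v$ path. Put

$$\kappa_i:=y_u+y_v-d_i(V_i),\qquad \kappa:=\kappa_1+\kappa_2=y_u+y_v-1.$$

Informally, $\kappa_i$ is the extent to which side $i$ connects $u$ to $v$. For $\{u,v\}\subseteq S\subseteq V_i$ we have

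$$d(S\cup V_j)=d_i(S)-\kappa_j.\tag{1}$$

In particular $d_i(V_i)=1+\kappa_j$, so $\kappa_j\ge0$ if $V_i$ contains a terminal. For each such $i$, form $G_i^+$ from $G_i$ as follows.

- If $G_j$ has a terminal-free $u$–$v$ path, add a *virtual edge* $uv$ of value $\eta_i:=\kappa_j$. Otherwise put $\eta_i:=0$.
- If $V_j$ contains a terminal, add a new terminal $\tau$, an edge $\tau u$ of value $y_u$, and an edge $\tau v$ of value $y_v-\kappa_i-\eta_i$.

At least one of these additions takes place.

**Lemma 3.5.** *The resulting values form a point of $B(G_i^+)$. If $G$ has no rigid claw, then neither does $G_i^+$.*

*Proof.* Let $d^+$ be the function $d$ of $G_i^+$. For $w\in S\subseteq V_i$ we have $d^+(S)\ge y_w$. This follows from (1) if $S$ contains the virtual edge, and from $d_i(S)\ge d(S)$ otherwise. If $\tau$ is absent, then $d^+(V_i)=1$ and feasibility follows.

Suppose $\tau$ is present, so that $\kappa_i\ge0$. The value of $\tau v$ equals $d^+(V_i)-y_u$ and lies in $[0,y_v]$. We need $d^+(S)$ to be at least the value of the edges from $\tau$ into $S$, with equality for $S=V_i$. The inequality is clear unless $u,v\in S$. In that case (1) gives

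$$d^+(S)\ge1+\kappa_j-\eta_i=y_u+y_v-\kappa_i-\eta_i,$$

with equality for $S=V_i$.

Now take a claw of $G_i^+$. Replacing the virtual edge by a terminal-free path of $G_j$ gives a claw of $G$ on the same four nodes. So some set $X$ with $|X|\le2$ separates two of these nodes, $w$ and $w'$, in $G$. If $X\subseteq V_i$, then $X$ also separates them in $G_i^+$, because $G_j$ has a $u$–$v$ path.

Otherwise $X_i=X\cap V_i$ has at most one element, and it separates $w$ from $w'$ in $G_i$. We may assume $\{w,w'\}\ne\{u,v\}$. For if equality holds, some third node of the claw lies outside $X_i$, and $X_i$ separates it in $G_i$ from $u$ or from $v$. Adding to $X_i$ an element of $\{u,v\}\setminus\{w,w'\}$ now separates $w$ from $w'$ in $G_i^+$. □

**Lemma 3.6** (Gluing). *Suppose $y>0$ and both $V_1$ and $V_2$ contain terminals. If the points of $B(G_1^+)$ and $B(G_2^+)$ defined above have lifts, then so does $(x,y)$.*

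We first use the lemma and then prove it. To *match* two weighted families of equal total weight means to split their members into copies and pair up copies of equal weight.

*Proof of Theorem 3.3.* We use induction on the number of Steiner nodes. By Lemma 3.4 we may assume that $G$ has a claw. It is not rigid, so there is a separation of order at most two. Choose one of minimum order, and label it so that $V_1$ contains a terminal. Each side has fewer Steiner nodes than $G$. We write $D_i$ for the function $D$ of a lift on side $i$.

*Order one.* Let $V_1\cap V_2=\{u\}$. From $d(V_1)+d(V_2)-y_u=1$ we get $d(V_1)=1$ and $d(V_2)=y_u$. If $V_2$ has no terminal, then no vertex of $V_2-u$ is anchored, and a lift for $G_1$ is a lift for $G$.

Otherwise $y_u=1$. On each side, attach a new terminal $\tau$ to $u$ by an edge of value $1$. This preserves feasibility and creates no rigid claw, so both sides have lifts. Discard the new terminals. Match the cores through $u$ on the two sides arbitrarily, and replace each pair by its union. Loads are preserved and $D(V)=1$. If $S_i$ contains a terminal, then

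$$D(S)\ge D_i(S_i)+D_j(S_j\cup\{u,\tau\})-1\ge1.$$

*Order two.* Let $V_1\cap V_2=\{u,v\}$, and put any edges $uv$ into $G_1$. Each side has a $u$–$v$ path, since otherwise one of its components would give a separation of order one. If $V_2$ contains a terminal, then Lemmas 3.5 and 3.6 finish the proof.

Otherwise, take a lift for $G_1^+$. For any partition of $V_2$ into $A\ni u$ and $A'\ni v$, the edges of $G_2$ between the parts have total value

$$d(A)+d(A')-d_2(V_2)\ge\kappa_2.$$

By the max-flow min-cut theorem, the capacities $x$ in $G_2$ admit a packing of $u$–$v$ paths of total weight $\kappa_2$. Use these paths to replace the virtual edge in the cores that contain it. Then $D(S)\ge D_1(S_1)$, with equality for $S=V$. No vertex of $V_2\setminus V_1$ is anchored, so we have a lift. □

### 3.4 Proof of the Gluing Lemma

Across two vertices, an arbitrary matching can fail.

**Example 3.7.** Let side $i$ be the path $u,w_i,t_i,w_i',v$, whose only terminal is $t_i$. Give $w_i'$ and its two edges value $1/2$, and everything else value $1$. On side $i$ the Steiner cores are $uw_i$, of weight $1$, and $vw_i'$ and $v$, each of weight $1/2$. If we match $vw_1'$ with $vw_2'$, then $D(V\setminus\{u,v\})=1/2$. The cores that carry the $u$–$v$ connection on one side must be kept apart from those that carry it on the other.

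We begin by identifying such cores in general. Let $\lambda^i$ be the lift for $G_i^+$. Since $u$ and $v$ are adjacent to $\tau$, they have loads $y_u$ and $y_v$, and the virtual edge has load $\eta_i$.

A core containing both $u$ and $v$ is *virtual* if it uses the virtual edge, and is a *link* otherwise. For $h\in\{u,v\}$, an *$h$-core* is one that contains $h$ but not the other of the two vertices. Let $\theta_i$ be the total weight of the links of side $i$, and put $\beta_i:=\kappa_i-\theta_i$. For $S\subseteq V_i$ define

$$I_i(S):=\sum\{\lambda^i_U:U\text{ meets }S\text{ and avoids }u,v\}-x\big(F(S)\cap E(G_i)\big).$$

This function is submodular and vanishes on $\emptyset$. It does not increase when $u$ or $v$ is added to $S$. It can be negative only if $S$ contains a terminal.

**Lemma 3.8.** *We have $\min_SI_i(S)=I_i(V_i)=-\beta_i$. For each $h\in\{u,v\}$ there are weights $\mu_i^h$ on the $h$-cores of side $i$, with total $\beta_i$, such that*

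$$0\le\mu_i^h\le\frac{\kappa}{y_h}\lambda^i\qquad\text{and}\qquad\mu_i^h[S]\ge-I_i(S)\quad\text{for all }S\subseteq V_i.$$

*Proof.* The cores containing $u$ or $v$ have total weight $y_u+y_v-\theta_i-\eta_i$. Hence

$$1\le D_i(S\cup\{u,v,\tau\})=1+\beta_i+I_i(S\cup\{u,v\}),$$

with equality for $S=V_i$. This proves the first statement.

Let $h'$ be the other separator vertex, and let $a\le y_h$ be the weight of the $h$-cores meeting $S$. If $S$ contains a terminal, then $1\le D_i(S+h')\le y_{h'}+a+I_i(S)$. Therefore

$$-I_i(S)\le a-(1-y_{h'})\le\frac{\kappa}{y_h}\,a.$$

If $S$ contains no terminal, then $-I_i(S)\le0$. So the restriction of $(\kappa/y_h)\lambda^i$ to the $h$-cores satisfies the required inequalities.

Among all weights satisfying them, choose $\mu$ with the smallest total. The function $\mu[S]+I_i(S)$ is nonnegative and submodular, so the sets on which it vanishes are closed under union. Let $S^*$ be the largest one. By minimality, each core of positive $\mu$-weight meets $S^*$. Thus the total of $\mu$ is $\mu[S^*]=-I_i(S^*)\le\beta_i$. The constraint for $V_i$ gives the reverse inequality. □

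Note that $\kappa\le y_h$, so $\mu_i^h\le\lambda^i$.

*Proof of Lemma 3.6.* Discard the new terminals, and keep all other cores that avoid $u$ and $v$. We will glue the remaining cores so that all loads in $G$ are preserved, and so that the glued cores containing both $u$ and $v$ have total weight $\theta_1+\theta_2$. Let $g(S)$ be the weight of the glued cores that meet $S$. Then

$$D(S)=I_1(S_1)+I_2(S_2)+g(S).\tag{2}$$

In particular $D(V)=-\beta_1-\beta_2+y_u+y_v-\theta_1-\theta_2=1$. It remains to specify the gluing and to prove $D(S)\ge1$ when $S$ meets $R$.

**Case 1: some $G_i^+$ has a virtual edge.** A *passage* of side $j$ is one of the following:

- a link $L$, with weight $\lambda^j_L$;
- if $\beta_j>0$, a pair $(U,U')$ consisting of a $u$-core and a $v$-core, with weight $\mu_j^u(U)\mu_j^v(U')/\beta_j$.

The passages have total weight $\theta_j+\beta_j=\kappa_j$.

Do the following for each $i$ such that $G_i^+$ has a virtual edge. Its virtual cores also have total weight $\kappa_j$. Deleting the virtual edge splits each virtual core $W$ into trees $W^u\ni u$ and $W^v\ni v$. If $\kappa_j>0$, combine every $W$ with every passage of side $j$, using the product of their weights divided by $\kappa_j$. A link $L$ yields the single core $W^u\cup L\cup W^v$. A pair $(U,U')$ yields the two cores $W^u\cup U$ and $W^v\cup U'$.

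This uses all virtual cores. It also uses all links, since a link on side $j$ implies a virtual edge in $G_i^+$. The unused $u$-cores have equal total weight on the two sides. Match them arbitrarily and take unions, and do the same at $v$.

Choose $i$ such that $S_i$ contains a terminal and, if possible, such that $G_i^+$ has a virtual edge. Apart from the virtual cores combined with pairs, each copy of a side-$i$ core through $u$ or $v$ lies in its own glued core. If $G_i^+$ has no virtual edge, then by our choice $S_j$ has no terminal. Thus (2) gives $D(S)\ge D_i(S_i)+I_j(S_j)\ge1$.

Suppose that $G_i^+$ has a virtual edge. Consider a virtual core $W$ combined with a pair $(U,U')$. Let $a,b,a',b'\in\{0,1\}$ indicate whether $W^u,W^v,U,U'$ meet $S$, respectively. The number of resulting cores that meet $S$ is

$$\max(a,a')+\max(b,b')\ \ge\ \max(a,b)+ab'+(1-a)a'.$$

To verify this, set $a=0$ and then $a=1$. The term $\max(a,b)$ is the contribution of $W$ to $D_i(S_i)$. Let $p$ be the weighted fraction of virtual cores with $a=1$. Because we used product weights, summing gives

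$$D(S)\ge D_i(S_i)+I_j(S_j)+p\,\mu_j^v[S_j]+(1-p)\,\mu_j^u[S_j]\ge1,$$

by Lemma 3.8. (If $\beta_j=0$, there are no pairs, the last two terms are absent, and $I_j\ge0$.)

**Case 2: neither $G_i^+$ has a virtual edge.** There are no links, so $\beta_i=\kappa_i$. We match the $h$-cores of the two sides for each $h\in\{u,v\}$ and take unions. For any such matching, $D(S)\ge D_i(S_i)+I_j(S_j)$.

If $I_1(S_1)\ge0$ or $I_2(S_2)\ge0$, we can choose $i$ so that $S_i$ contains a terminal and $I_j(S_j)\ge0$. Then $D(S)\ge1$. In particular, every matching works if $\kappa_1\kappa_2=0$. So assume that $\kappa_1,\kappa_2>0$ and that both $S_1$ and $S_2$ contain terminals.

Let $\lambda_i^h$ be the restriction of $\lambda^i$ to the $h$-cores. Put

$$\gamma_h:=y_h/\kappa\ge1,\qquad\nu_i^h:=\lambda_i^h-\gamma_h\mu_i^h.$$

By Lemma 3.8, $\nu_i^h$ is nonnegative and has total $\gamma_h\kappa_j$. Match an $h$-core $U$ of side 1 with an $h$-core $U'$ of side 2 with weight

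$$\frac{\mu_1^h(U)\,\nu_2^h(U')}{\kappa_1}+\frac{\nu_1^h(U)\,\mu_2^h(U')}{\kappa_2}.\tag{3}$$

Summing over $U'$ gives $\gamma_h\mu_1^h(U)+\nu_1^h(U)=\lambda_1^h(U)$, and summing over $U$ gives $\lambda_2^h(U')$. So (3) is a matching.

For a weighting of side $i$, let a bar denote the total weight of the cores that *miss* $S_i$. Put

$$q_i:=\kappa_i+I_i(S_i),\qquad m_i:=\max\{\bar\mu_i^u,\bar\mu_i^v\}.$$

Lemma 3.8 gives $m_i\le\min\{\kappa_i,q_i\}$. The constraint $D_i(S_i)\ge1$ reads $\bar\lambda_i^u+\bar\lambda_i^v\le\kappa_j+q_i$. Since $\gamma_h\ge1$, it follows that

$$\bar\nu_i^u+\bar\nu_i^v\le\kappa_j+q_i-m_i.$$

By (3), the total weight of the glued cores that miss $S$ is

$$\begin{aligned}\sum_{h\in\{u,v\}}\Big(\frac{\bar\mu_1^h\bar\nu_2^h}{\kappa_1}+\frac{\bar\nu_1^h\bar\mu_2^h}{\kappa_2}\Big)&\le\frac{m_1}{\kappa_1}(\kappa_1+q_2-m_2)+\frac{m_2}{\kappa_2}(\kappa_2+q_1-m_1)\\&\le m_1+(q_2-m_2)+m_2+(q_1-m_1)\\&=q_1+q_2.\end{aligned}$$

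The glued cores have total weight $y_u+y_v=1+\kappa$. Hence (2) gives

$$D(S)\ge(q_1+q_2-\kappa)+(1+\kappa)-(q_1+q_2)=1.\qquad\square$$

## 4 Applications and Converses

We use the *partition inequalities* [8, Theorem 2.2]. If a partition of $R$ has $p$ parts and $K$ meets $j(K)$ of them, then each feasible $z$ of $(\mathscr S)$ satisfies

$$\sum_Kz_K\,(j(K)-1)\ge p-1.\tag{4}$$

Both constructions below start from a known gap instance $H$ (see [11, Figure 1a]). It has terminals $t_1,t_2,t_3$ and Steiner nodes $s,w_1,w_2,w_3$. The edges $sw_i$ cost $1$, and the edges $w_it_j$ with $i\ne j$ cost $2$. Connecting two terminals costs at least $4$, and connecting all three costs at least $8$. Put capacity $1/2$ on the arcs

$$t_3w_1,\ \ t_3w_2,\ \ w_1t_2,\ \ w_2t_1,\ \ w_1s,\ \ w_2s,\ \ sw_3,\ \ w_3t_1,\ \ w_3t_2.\tag{5}$$

This costs $15/2$. From the root $t_3$, these capacities support a unit flow to each of $t_1$, $t_2$ and $s$. They also support a flow that delivers $1/2$ to each of any two of the $w_i$.

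### 4.1 When the Steiner Nodes Induce a Forest

A *wheel* is a claw together with a cycle that meets the claw's paths exactly in $w_1,w_2,w_3$, such that each of the three arcs between these nodes contains a terminal.

**Lemma 4.1.** *If $G$ is 2-connected and contains a wheel, then* $\mathrm{BCR}<\mathrm{HYP}$ *for some positive costs.*

*Proof.* Contract the interior of each arc to one terminal, and contract the interiors of the claw's paths into $s$. The wheel becomes $H$, and we give its edges the costs of $H$.

After deleting the wheel's vertices from $G$, suppose that $n$ components contain terminals. Contract a spanning tree of each into an *extra* terminal. Each such component has at least two neighbours on the wheel. If one of them lies outside $\{w_1,w_2,w_3\}$, keep one edge to it. Otherwise keep edges to two distinct $w_i$. Give the kept edges cost $4$, and call the resulting graph $H'$. In $G$, let the contracted edges cost $0$, and let all edges not yet mentioned cost $4|R|$.

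Extend (5) by capacity $1$ on the single arc into an extra terminal, or by $1/2$ on each of its two arcs. Put capacity $1$ in both directions on the contracted edges. This shows $\mathrm{BCR}\le15/2+4n$.

A connected subgraph of $H'$ with $j$ terminals costs at least $4(j-1)$. To see this, remove the extra terminals one at a time. Each removal saves at least $4$, because an extra terminal of degree two can be replaced by a path of cost $2$ through $s$. What remains lies in $H$, where the bound holds.

Now apply (4) to the partition of $R$ given by the $n+3$ terminals of $H'$. We get $\mathrm{HYP}\ge8+4n$. The strict inequality survives when the zero costs are made slightly positive. □

*Proof of Theorem 1.3.* Theorem 1.2 gives one direction. For the other, take a rigid claw. No vertex of $G-s$ separates two of the $w_i$, so all three lie in one 2-connected block $B$ of $G-s$. Stop each path of the claw at its first vertex in $B$, and rename these vertices $w_1,w_2,w_3$.

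Take a cycle $Z$ of $B$ through $w_1$ and $w_2$. If it misses $w_3$, there are two paths in $B$ from $w_3$ to $Z$, disjoint except at $w_3$, with ends $p$ and $q$. Suppose $p$ and $q$ were interior to different $w_1$–$w_2$ arcs of $Z$. Then $\{s,p,q\}$ and $\{w_1,w_2,w_3\}$ would be the sides of a subdivided $K_{3,3}$. So they lie on the same arc, and we can reroute $Z$ through $w_3$.

Each of the three arcs of the resulting cycle contains a terminal, since $G-R$ is a forest. We have found a wheel, and Lemma 4.1 applies. □

### 4.2 Preprocessed Graphs

Let $\mathscr K_k$ consist of the members of $\mathscr K$ of size at most $k$. This family is down-closed. The *preprocessed* graph $G'$ consists of $R$ and a copy of $opt(K)$ for each $K\in\mathscr K_k$. Each copy has its own Steiner nodes, and those of degree two are suppressed. Every full component of $G'$ lies within one copy. So $\mathrm{HYP}(G')$ is the value of $(\mathscr S)$ restricted to $\mathscr K_k$.

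Conjecture 5.3 of [8] asserts that $\mathrm{BCR}(G')=\mathrm{HYP}(G')$ for every down-closed family. For $k\le5$ this follows from [3], since each copy has at most three Steiner nodes. That is the full range of $k$ for which it always holds.

**Theorem 4.2.** *There is an instance with nine terminals such that, for every $k\ge6$,*

$$\mathrm{BCR}(G')\le39/2<20\le\mathrm{HYP}(G').$$

*The same holds if the metric closure is taken before preprocessing.*

*Proof.* Take Steiner nodes $s,w_1,w_2,w_3$ and terminals $a_i,b_i,m_i$, with indices modulo $3$. The edges $sw_i$ cost $1$. The edges $w_ia_i$, $w_ib_i$, $b_im_i$ and $m_ia_{i+1}$ cost $2$. Call $\{b_i,m_i,a_{i+1}\}$ a *group*. Contracting the three groups gives $H$.

Consider a tree with $\ell$ terminals from $j$ groups, which uses $\omega$ of the nodes $w_i$. Each $w_i$ is adjacent to only two groups, so $\omega\ge j-1$. If the tree avoids $s$, its cost is $2(\ell-1)+2\omega$. Otherwise its cost is at least $2(\ell-1)+2+\omega$. As $j\le3$, both quantities are at least $2(\ell-1)+2(j-1)$. Hence

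$$C_K\ge2\rho(K)+2(j(K)-1),$$

also in the metric closure. The equality in $(\mathscr S)$, together with (4) for the three groups, gives $\mathrm{HYP}(G')\ge2\cdot8+2\cdot2=20$.

Let $T$ be the tree formed by the nine edges incident with the $w_i$. It costs $15$. We claim that it is the unique cheapest tree containing the six terminals $a_i,b_i$. Such a tree uses some number $f$ of the vertices $w_i,m_i$. We have $f\ge3$, since each of these vertices is adjacent to only two of the six terminals. Without $s$, the tree costs $2(5+f)\ge16$. With $e\le3$ edges at $s$, it costs $2(6+f)-e\ge15$, and equality forces $f=e=3$. This proves the claim.

With or without the metric closure, $G'$ therefore contains a copy of $T$ and the six edges inside the groups. Use the capacities (5) on $T$. Take as root the middle vertex of the group representing $t_3$, and put capacity $1$ on the two arcs leaving it within its group. In the other groups, put capacity $1/2$ in both directions on each edge. Each of these groups can receive half a unit at each end and forward both halves to any of its terminals. The solution is feasible and costs $15/2+12=39/2$. □

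## 5 Future Work

In 2-connected graphs, the absence of a rigid claw is sufficient for $\mathrm{BCR}=\mathrm{HYP}$ under all costs, and the absence of a wheel is necessary. We have not closed the distance between these conditions in general. For instance, $K_{3,3}$ with two terminals on one side has a rigid claw, yet both relaxations equal a shortest-path length.

When $G-R$ is a forest, is the absence of a wheel always sufficient? To our recollection, a forbidden-minor criterion of this kind was proposed by the authors of [3]. A proof along our lines would need a version of Lemma 3.6 for certain separators of size three.

It also remains to determine the largest ratio $\mathrm{HYP}/\mathrm{BCR}$ in preprocessed graphs. By Theorem 4.2 it exceeds $1$, and by [9] it is at most $12/7$.
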